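# SHARP CRITICAL VALUES FOR CONFIDENCE REGIONS ON THE PARETO SET OF A STOCHASTIC CONVEX QUADRATIC PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how narrow a large-sample confidence region on the Pareto set can be for an unconstrained stochastic program with $d\ge2$ strictly convex quadratic objectives in $q\ge d$ variables. We assume that the estimated coefficients have a nondegenerate normal limit, and we measure a region by its radius, in standard errors of the support function. The region of Liu, Hunter, Kong, and Pasupathy has squared radius of order $dq^2$. We show that the worst case, over all instances, of the optimal squared radius is of order $d\log(eq/d)$. For fixed $d$, it equals
$$2(d-1)\log q+(d-2)\log\log q+O(1).$$
The upper bounds hold for every coefficient value and every nondegenerate covariance. The lower bounds hold for every locally valid confidence procedure, already in Gaussian least squares with equal sample sizes. For two objectives and arbitrary covariance, we identify the $O(1)$ term up to $o(1)$. For Gaussian least squares with fixed $d$ and fixed sampling proportions, bounding the relative condition number of the sources by $\kappa$ replaces $q$ by $\min\{q,\log\kappa\}$ in the leading term.

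## 1 Introduction

We study confidence regions for the multiobjective stochastic convex quadratic program (MOSCQP) of Liu et al. [11]. The problem is to minimize $(f_1(x),\ldots,f_d(x))$ over $x\in\mathbb R^q$, where
$$f_k(x)=u^\intercal \mathsf M_ku,\qquad u=\begin{pmatrix}x\\-1\end{pmatrix},\qquad \mathsf M_k=\begin{pmatrix}\mathsf H_k&\mathsf V_k\\ \mathsf V_k^\intercal&\mathsf C_k\end{pmatrix}.$$
The parameter $\theta=(\mathsf M_1,\ldots,\mathsf M_d)$ lies in the space $\Theta$ of $d$-tuples of symmetric matrices, equipped with the trace inner product. This space has dimension $db$, where $b:=(q+1)(q+2)/2$. Let $\mathcal H\subset\Theta$ be the set on which every $\mathsf H_k$ is positive definite, and let $\mathcal P(\theta)\subset\mathbb R^d$ be the Pareto set. An estimator based on $n$ observations satisfies
$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}Z\sim N(0,\Omega).$$
We call $(\theta,\Omega)$ an *instance* if $\theta\in\mathcal H$ and $\Omega$ is positive definite on $\Theta$.

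For $s$ in the simplex $\mathcal S$ of nonnegative weights summing to one, write $\mathsf M(s):=\sum_ks_k\mathsf M_k$, and define $\mathsf H(s)$ and $\mathsf V(s)$ likewise. The weighted sum of the objectives is minimized at $u_s:=(\mathsf H(s)^{-1}\mathsf V(s),-1)$, with value
$$\varphi(\theta,s):=u_s^\intercal\mathsf M(s)u_s=\min_{y\in\mathcal P(\theta)}s^\intercal y .$$
This support function determines $\mathcal P(\theta)$, which is the set of minimal points of the closed convex set $f(\mathbb R^q)+[0,\infty)^d$. The gradient of $\varphi$ in $\theta$, and the resulting asymptotic variance, are
$$\psi(s):=(s_1u_su_s^\intercal,\ldots,s_du_su_s^\intercal),\qquad \sigma^2(s):=\langle\psi(s),\Omega\psi(s)\rangle>0 .$$
Define the standardized error field and its maximum by
$$X(s):=\langle Z,\psi(s)\rangle/\sigma(s),\qquad T:=\max_{s\in\mathcal S}|X(s)|. \tag{1}$$
For fixed $\alpha\in(0,1)$, the *critical value* $c(\theta,\Omega)$ is the $1-\alpha$ quantile of $T$.

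### 1.1 Least squares with Gaussian data sources

The motivating application in [11] fits one regression model to $d$ data sources. In the *Gaussian least squares model*, the sources are independent. Source $k$ supplies $n_k$ i.i.d. covariate-response vectors with law $N(0,\mathsf M_k)$, where $\mathsf M_k\succ0$ and $n_k/n\to\gamma_k>0$. Then $f_k$ is the mean squared prediction error on source $k$, and $\hat\theta_n$ consists of the sample second-moment matrices.

Let $\mathsf M_k=B_kB_k^\intercal$ with $B_k$ square, and let $G=(G_1,\ldots,G_d)$ be standard normal in $\Theta$. By Isserlis' formula, we may take $Z_k=(2/\gamma_k)^{1/2}B_kG_kB_k^\intercal$. Hence
$$X(s)=\frac{\langle G,\Psi(s)\rangle}{\|\Psi(s)\|},\qquad \Psi(s):=(v_kv_k^\intercal)_{k\le d},\qquad v_k:=\gamma_k^{-1/4}s_k^{1/2}B_k^\intercal u_s. \tag{2}$$
The field is unchanged when $s$ is multiplied by a positive scalar, so we may use unnormalized weights.

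We also use the *Gaussian location model*, in which $\hat\theta_n$ is the mean of $n/d$ i.i.d. $N(\theta,\Omega/d)$ observations. This model realizes every instance.

### 1.2 Questions answered and overview of main results

Liu et al. construct a confidence region by mapping an ellipsoid in $\Theta$ to a class of Pareto sets. In every direction $s$, this region extends $(\chi^2_{db,1-\alpha})^{1/2}\approx q\sqrt{d/2}$ standard errors from the estimate. We ask

(a) how far this multiplier can be reduced, simultaneously for all instances;

(b) whether any other procedure can reduce it further; and

(c) whether least squares structure, or good conditioning, changes the answer.

Section 2 records that $c(\theta,\Omega)$ is the optimal radius at a given instance. The questions therefore concern
$$K(q,d):=\sup_{\theta,\Omega}c(\theta,\Omega),$$
and the corresponding supremum $K_\gamma(q,d)\le K(q,d)$ over Gaussian least squares instances with proportions $\gamma$.

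For every $\gamma$, both $K^2$ and $K_\gamma^2$ are of order $d\log(eq/d)$ throughout $q\ge d\ge2$. Both are asymptotic to $2(d-1)\log(q/d)$ when $q/d\to\infty$ (Theorem 1). For fixed $d$, both equal
$$2(d-1)\log q+(d-2)\log\log q+O(1)$$
(Theorem 2). Thus least squares is as hard as the worst covariance structure, up to a bounded additive term. Theorem 3 determines $K^2(q,2)$ up to $o(1)$. Theorem 4 gives the leading term for least squares, with $d$ and $\gamma$ fixed, under a bound on the condition number.

The main ingredient is a least squares instance (Lemma 3) whose Pareto set has one nearly separate piece for each of the $\binom{q+d-1}{d-1}$ ways to divide $q$ fitted directions among $d$ sources. This count is within a factor $2^{d-1}$ of the algebraic degree that controls our upper bound.

### 1.3 Related literature

The closest work is [11], which proves uniform central limit theorems (CLTs) for MOSCQPs and constructs the ellipsoidal region. Hunter and Pasupathy [7] give CLTs for general strictly convex problems. Liu and Molinari [10] use support functions for inference on a fairness-accuracy frontier. Fallah et al. [6] give finite-sample bounds, uniform in the weight, for the risks of predictors fitted to two groups. To our knowledge, the worst-case critical value for a Pareto set has not been determined before. The question resembles that of the largest post-selection constant over all designs in Berk et al. [3].

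The advantage of maximum-type bands over projected ellipsoids is well known [13]. Naiman [15] bounds the critical value of a one-parameter band through the length of a spherical curve, and Kuriki and Wynn [9] minimize that length over designs. The covering bounds of Zhang and Kileel [20] yield $K^2=O(d\log q)$. This is the correct order for fixed $d$, but it does not give the constant, the order when $d$ is proportional to $q$, or a lower bound.

Our first upper bound adapts Barvinok's approximation of a norm by a polynomial [2]. Our second controls curvature integrals by Bézout's theorem, as in Lotz [12]. Least squares limits with widely separated weights appear in the layered least squares method of Vavasis and Ye [19].

### 1.4 Remarks on standing assumptions

**Order of limits.** As in [11], the sample size tends to infinity with the instance fixed. We then study how the limiting radius depends on $q$ and $d$. We make no finite-sample claims.

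**Covariance.** Positive definiteness of $\Omega$ on $\Theta$ is the condition on the half-vectorized covariance used in [11, Section 4.1].

**Objective space.** Our results concern the Pareto set, not the efficient set.

### 1.5 Notation, terminology, and useful results

Throughout, $q\ge d\ge2$ and
$$m:=d-1,\qquad L:=\log(eq/m)\ge1,\qquad \Delta(s):=\det\mathsf H(s).$$
The entries of $\Delta(s)u_s$ are forms of degree $q$ in $s$, so the entries of $\Delta(s)^2\psi(s)$ are forms of degree $2q+1$. We write $\bar\Phi$ for the standard normal tail, and $y_+$ and $y_-$ for entrywise positive and negative parts. Constants $C$ may change from line to line. We use the following results.

**(R1)** (Kiefer and Wolfowitz [8].) If $W$ is an $N$-dimensional space of continuous real functions on a compact set, there is a probability measure $\mu$ such that $\max w^2\le N\int w^2\,d\mu$ for all $w\in W$.

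**(R2)** (Chardin [4].) The forms of degree $j\ge1$, restricted to an irreducible complex projective variety of dimension $m$ and degree $D$, span a space of dimension at most $D\binom{j+m}{m}$.

**(R3)** (Multihomogeneous Bézout theorem [14].) A system of $m+q$ equations on $\mathbb P^m\times\mathbb P^q$ with bidegrees $(a_i,b_i)$ has at most as many isolated solutions as the coefficient of $x^my^q$ in $\prod_i(a_ix+b_iy)$.

**(R4)** (Royen [16].) A centered Gaussian measure $\mu$ satisfies $\mu(A\cap B)\ge\mu(A)\mu(B)$ for closed, convex, origin-symmetric sets $A$ and $B$.

**(R5)** (Talagrand [17, Theorem 2.4].) Suppose a continuous centered Gaussian process with unit variance has $\delta$-covering numbers at most $(A/\delta)^m$ in its $L^2$ metric, for all $0<\delta<1$ and some $A>1$. Then its supremum exceeds $t\ge1+\sqrt m$ with probability at most $(CAt)^m\bar\Phi(t)$.

## 2 The radius of a confidence region

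A confidence region is a random class $\mathcal Y_n$ of compact subsets of $\mathbb R^d$. With $\varphi_A(s):=\min_{y\in A}s^\intercal y$, define its *radius* as
$$r_n(\mathcal Y_n):=\sup_{s\in\mathcal S}\ \sup_{A,B\in\mathcal Y_n}\frac{\sqrt n\,|\varphi_A(s)-\varphi_B(s)|}{2\sigma(s)} .$$
The region is *locally valid* at $\theta$ if, for every $h\in\Theta$, its probability of containing $\mathcal P(\theta+h/\sqrt n)$ under the parameter $\theta+h/\sqrt n$ has limit inferior at least $1-\alpha$.

We compare the region of [11] with a band:
$$\mathcal Y_n^{\rm ell}:=\{\mathcal P(\theta'):\theta'\in\mathcal H,\ n\langle\hat\theta_n-\theta',\Omega^{-1}(\hat\theta_n-\theta')\rangle\le\chi^2_{db,1-\alpha}\},$$
$$\mathcal Y_n(t):=\{\mathcal P(\theta'):\theta'\in\mathcal H,\ |\varphi(\theta',s)-\varphi(\hat\theta_n,s)|\le t\hat\sigma_n(s)/\sqrt n\ \text{ for all }s\}.$$
Here $\hat\sigma_n$ is computed from $\hat\theta_n$ and any consistent estimator of $\Omega$. In both regions, every member is the Pareto set of a convex quadratic program. The next proposition follows from standard arguments.

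**Proposition 1** (the optimal radius). *At every instance, the following hold.*

1. *$r_n(\mathcal Y_n^{\rm ell})^2\to\chi^2_{db,1-\alpha}$ in probability.*
2. *$P\{\mathcal P(\theta)\in\mathcal Y_n(t)\}\to P\{T\le t\}$ and $r_n(\mathcal Y_n(t))\le t+o_p(1)$. In either model of Subsection 1.1, $\mathcal Y_n(t)$ is locally valid when $t\ge c(\theta,\Omega)$.*
3. *In either model, if $\mathcal Y_n$ is locally valid at $\theta$ and $P_\theta\{r_n(\mathcal Y_n)\le t\}\to1$, then $t\ge c(\theta,\Omega)$.*

*Proof.* Since $\varphi$ is smooth and $\mathcal S$ is compact,
$$\varphi(\theta',s)-\varphi(\theta,s)=\langle\theta'-\theta,\psi(s)\rangle+O(\|\theta'-\theta\|^2)$$
uniformly in $s$. Maximizing and minimizing the linear term over the ellipsoid proves Part 1.

The function $\varphi(\theta,\cdot)$ depends only on $\mathcal P(\theta)$. Thus $\mathcal P(\theta)\in\mathcal Y_n(t)$ exactly when $\theta$ satisfies the defining inequalities. The variable $T$ is a nonzero seminorm of $Z$ and so has no atoms. Part 2 follows from the expansion, since in both models the normal limit of the centered estimator persists under $\theta+h/\sqrt n$.

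For Part 3, both models are locally asymptotically normal with information $\Omega^{-1}$. Fix a finite set $F\subset\mathcal S$. For $s\in F$, estimate $\varphi(\theta,s)$ by the midpoint of the range of $\varphi_A(s)$ over $A\in\mathcal Y_n$. By contiguity, $r_n\le t$ with probability tending to one under each local parameter. Hence, under each local parameter, the largest standardized error over $F$ exceeds $t$ with probability at most $\alpha+o(1)$.

The local asymptotic minimax theorem [18, Theorem 3.11.5] bounds the local maximal risk of any estimator, under a subconvex loss, from below by the expected loss of the efficient Gaussian limit. Applied to the indicator of the preceding event, it gives $P\{\max_F|X|>t\}\le\alpha$. Let $F$ increase to a dense subset of $\mathcal S$. ∎

## 3 Upper bounds for all instances

We give two bounds. The first is effective for any number of objectives, and the second is sharper when $d$ is fixed.

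**Lemma 1** (moment bound). *Let $D(q,m):=\sum_i2^i\binom qi\binom mi$ be the Delannoy number. For every instance and every integer $j\ge1$,*
$$\mathrm E[T^{2j}]\le D(q,m)\binom{j+m}{m}(2j-1)!!. \tag{3}$$
*Consequently, $K^2(q,d)\le2m(L+\log L+C_\alpha)$, where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Let $\Gamma\subset\mathbb P^m\times\mathbb P^q$ be the graph of $s\mapsto u_s$ over the complex points with $\Delta(s)\ne0$. Over these points, $\Gamma$ is exactly the zero set of the first $q$ entries of $\mathsf M(s)u$, which are bilinear forms. Its closure $Y$ is irreducible of dimension $m$. Embed $Y$ by the monomials $s_ku_iu_l$, which are the entries of $\psi$.

The degree of $Y$ is its number of intersection points with $m$ generic hyperplanes. These points avoid $Y\setminus\Gamma$, which has dimension less than $m$. They are therefore isolated solutions of $q$ equations of bidegree $(1,1)$ and $m$ equations of bidegree $(1,2)$. By (R3), the degree is at most the coefficient of $x^my^q$ in $(x+y)^q(x+2y)^m$, which is $D(q,m)$.

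By (R2), the functions $s\mapsto(\langle\zeta,\psi(s)\rangle/\sigma(s))^j$, for $\zeta\in\Theta$, span a space of dimension at most $N:=D(q,m)\binom{j+m}m$. By (R1), there is a nonrandom probability measure $\mu$ with $T^{2j}\le N\int X(s)^{2j}\,d\mu(s)$. Each $X(s)$ is standard normal, so taking expectations proves (3).

Since $(2j-1)!!\le\sqrt2(2j/e)^j$, Markov's inequality gives $P\{T^2>2j\}\le\sqrt2Ne^{-j}$. Take $j=\lceil m(L+\log L+A)\rceil$ with $A\ge1$. Then
$$D(q,m)\le2^m\binom{q+m}m\le(4e^L)^m,\qquad \binom{j+m}m\le\big(e(A+4)L\big)^m .$$
Hence $P\{T^2>2j\}\le\sqrt2\,(4e(A+4)e^{-A})^m$. This is at most $\alpha$ for a suitable $A$ depending only on $\alpha$. ∎

**Lemma 2** (tail bound). *For every instance and every $t\ge1$,*
$$P\{T>t\}\le C_d\,q^m\,t^{m-1}e^{-t^2/2}.$$

*Proof.* Write $Z=\Omega^{1/2}g$ with $g$ standard normal. Then $X(s)=\langle g,\bar\psi(s)\rangle$, where $\bar\psi:=\Omega^{1/2}\psi/\sigma$ has unit norm. The lower right entries of the blocks of $\Omega^{-1/2}\bar\psi(s)$ are $s_k/\sigma(s)$. These recover $s$ smoothly, so $\bar\psi$ is a smooth embedding.

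For a relatively open face $F$ of $\mathcal S$, let $N_F(t)$ count the critical points of $X|_F$ with value above $t$. A vertex counts as a critical point. The maximum of $X$ occurs at a critical point of some face, so
$$P\{T>t\}\le2\sum_F\mathrm E[N_F(t)].$$
Each vertex contributes $\bar\Phi(t)$. Now let $F$ have dimension $j\ge1$.

A point $s\in F$ is critical with value $r$ exactly when $g=r\bar\psi(s)+\nu$, with $\nu$ orthogonal to $\bar\psi(s)$ and to the tangent space of $\bar\psi(F)$. Let $A_{s,\nu}$ be the shape operator of $\bar\psi(F)$ in the sphere, in direction $\nu$. The Hessian at the critical point is $A_{s,\nu}-r\mathbb I_j$, and the map $(s,r,\nu)\mapsto r\bar\psi(s)+\nu$ has Jacobian $|\det(r\mathbb I_j-A_{s,\nu})|$. The area formula gives, for $-\infty\le t<\infty$,
$$\mathrm E[N_F(t)]=\int\!\!\int_t^\infty|\det(r\mathbb I_j-A_{s,\nu})|\,e^{-r^2/2}\,dr\,d\mu(s,\nu).$$
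Here $\mu$ is the volume measure on the normal bundle weighted by $(2\pi)^{-db/2}e^{-\|\nu\|^2/2}$.

By equivalence of norms, every polynomial $p$ of degree at most $j$ satisfies
$$|p(r)|\le C_jr^j\int_{\mathbb R}|p(y)|e^{-y^2/2}\,dy\qquad\text{for }r\ge1 .$$
Applying this to the determinant yields
$$\mathrm E[N_F(t)]\le C_j\,t^{j-1}e^{-t^2/2}\,\mathrm E[N_F(-\infty)]. \tag{4}$$

By Sard's theorem, all critical points are almost surely nondegenerate. In affine coordinates on $F$, we have $X=p_1/\sqrt{p_2}$, where $p_1=\Delta^2\langle Z,\psi\rangle$ and $p_2=\Delta^4\sigma^2>0$ have degrees at most $2q+1$ and $4q+2$. The critical points are thus nonsingular solutions of
$$2p_2\nabla p_1-p_1\nabla p_2=0,$$
a system of $j$ equations of degree at most $6q+2$. Bézout's theorem gives $N_F(-\infty)\le(6q+2)^j$. Substitute this in (4) and sum over the faces. ∎

## 4 Matching lower bounds in least squares

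First, we construct a family of instances and identify a limit of their error fields. Then we estimate the maximum of that limit.

### 4.1 The construction

Choose vectors $a_{ki}\in\mathbb R^{q+1}$, for $1\le k\le d$ and $0\le i\le q$. We require that any $q+1$ vectors among the $a_{ki}$ and the last coordinate vector be linearly independent. For example, take $a_{ki}=(1,\tau_{ki},\ldots,\tau_{ki}^q)$ with distinct real numbers $\tau_{ki}$. For $\epsilon\in(0,1)$, set
$$\mathsf M_k:=\sum_{i=0}^q\epsilon^{\,i}a_{ki}a_{ki}^\intercal\succ0. \tag{5}$$
In (2), take $B_k$ to have columns $\epsilon^{i/2}a_{ki}$. Index these columns, and the coordinate vectors $e_i$, from $0$ to $q$.

Let $\mathcal I$ be the set of nonnegative integer vectors $I=(i_1,\ldots,i_d)$ with $\sum_ki_k=q$, so that $|\mathcal I|=\binom{q+m}m$. Given $I$, call the $q$ vectors $a_{ki}$ with $i<i_k$ *fitted*. Let $A_I$ be the invertible $q\times q$ matrix whose rows are their first $q$ coordinates. Let $u^I$ be the unique vector with last coordinate $-1$ that is orthogonal to all fitted vectors. By linear independence,
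$$\rho_{I,k}:=a_{ki_k}^\intercal u^I\ne0\qquad\text{for every }k .$$

**Lemma 3** (one residual from each source). *Let $I\in\mathcal I$, and let $y\in\mathbb R^d$ be a unit vector with positive entries. There is $\Lambda<\infty$ such that, for every $\epsilon\in(0,1)$, some $s\in\mathcal S$ satisfies*
$$\Big\|\frac{\Psi(s)}{\|\Psi(s)\|}-\big(y_ke_{i_k}e_{i_k}^\intercal\big)_{k\le d}\Big\|\le\Lambda\epsilon^{1/4}.$$
*For fixed $d$ and $\gamma$, one can bound $\Lambda$ by a fixed polynomial in $q$, $\max\|a_{ki}\|$, $\|A_I^{-1}\|$, $\max_k|\rho_{I,k}|^{-1}$, and $\max_ky_k^{-1}$.*

*Proof.* Put $w_k:=\gamma_k^{1/2}y_k/\rho_{I,k}^2$, and use the unnormalized weights $s_k:=w_k\epsilon^{-i_k}$. Among vectors with last coordinate $-1$, the vector $u_s$ minimizes
$$J(u):=\sum_{k,i}w_k\epsilon^{\,i-i_k}(a_{ki}^\intercal u)^2=J_<(u)+J_=(u)+J_>(u),$$
where the three parts collect the terms with $i<i_k$, $i=i_k$, and $i>i_k$. Comparison with $u^I$ gives
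$$J(u_s)\le J_=(u^I)+O(\epsilon). \tag{6}$$
Thus $J_<(u_s)=O(1)$. Each weight in $J_<$ is at least $w_k/\epsilon$, so $a_{ki}^\intercal u_s=O(\epsilon^{1/2})$ for every fitted vector. Inverting $A_I$ gives $u_s-u^I=O(\epsilon^{1/2})$.

It follows that $J_=(u_s)=J_=(u^I)+O(\epsilon^{1/2})$. Returning to (6),
$$J_<(u_s)+J_>(u_s)=O(\epsilon^{1/2}).$$
The terms of $J(u_s)$ are the squared entries of the vectors $\gamma_k^{1/4}v_k$. Therefore
$$v_k=\gamma_k^{-1/4}w_k^{1/2}\rho_{I,k}\,e_{i_k}+O(\epsilon^{1/4})=\pm y_k^{1/2}e_{i_k}+O(\epsilon^{1/4}).$$
So $\Psi(s)$ is within $O(\epsilon^{1/4})$ of the stated unit vector, and normalizing at most doubles the distance.

The implied constants are polynomially bounded in $q$, $\max\|a_{ki}\|$, $\|A_I^{-1}\|$, $\|u^I\|$, and the $w_k^{\pm1}$. The last two are in turn polynomially bounded in the listed quantities. ∎

The diagonal entries $\eta_{ki}:=(G_k)_{ii}$ are i.i.d. standard normal. Write $\eta_I:=(\eta_{1i_1},\ldots,\eta_{di_d})$. By (2) and Lemma 3, for every value of $G$,
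$$\liminf_{\epsilon\to0}T\ \ge\ \max_{I\in\mathcal I}\ \sup_y|y^\intercal\eta_I|\ \ge\ T_0:=\max_{I\in\mathcal I}\max\big\{\|(\eta_I)_+\|,\|(\eta_I)_-\|\big\},$$
where $y$ ranges over positive unit vectors. Fatou's lemma now gives, for every $\gamma$,
$$P\{T_0>t\}>\alpha\quad\Longrightarrow\quad K_\gamma(q,d)>t. \tag{7}$$

### 4.2 Any number of objectives

**Theorem 1** (order and leading constant). *There is $C_\alpha$ such that, for all $q\ge d\ge2$ and all $\gamma$,*
$$\max\{2m(L-\log L-C_\alpha),\ d/C_\alpha\}\le K_\gamma^2(q,d)\le K^2(q,d)\le2m(L+\log L+C_\alpha).$$
*In particular, both squared critical values are of order $d\log(eq/d)$, and both are asymptotic to $2(d-1)\log(q/d)$ as $q/d\to\infty$.*

*Proof.* The upper bound is Lemma 1. For any fixed $I$, we have $T_0^2\ge\|\eta_I\|^2/2$. Since $\inf_d\chi^2_{d,1-\alpha}/d>0$, (7) gives the lower bound $d/C_\alpha$.

Next, any choice of $i_1,\ldots,i_m$ in $\{0,\ldots,\lfloor q/m\rfloor\}$ extends to an element of $\mathcal I$. Therefore
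$$T_0^2\ge\sum_{k=1}^mW_k,\qquad W_k:=\Big(\max_{0\le i\le q/m}\eta_{ki}\Big)_+^2 .$$
Each maximum involves at least $q/m=e^{L-1}$ variables. Let $\ell:=2L-\log L$, and recall that $\bar\Phi(x)\ge e^{-x^2/2}/(\sqrt{2\pi}(1+x))$ for $x\ge0$. For $0\le r\le\ell$, we have $1+\sqrt{\ell-r}\le3\sqrt L$, and so
$$P\{W_k\le\ell-r\}\le\exp\big(-e^{L-1}\bar\Phi(\sqrt{\ell-r})\big)\le\exp(-e^{r/2}/21).$$
Hence $\mathrm E[(\ell-W_k)_+]\le C_0$ for an absolute constant $C_0$. By Markov's inequality, $P\{T_0^2\le m(\ell-A)\}\le C_0/A$. Choose $A>C_0/(1-\alpha)$ and apply (7). ∎

### 4.3 A fixed number of objectives

The preceding proof optimizes $d-1$ sources separately and discards the last one. For the second-order term, we use all $d$ sources together.

**Theorem 2** (second-order term). *For fixed $d\ge2$, as $q\to\infty$, both $K^2(q,d)$ and $K_\gamma^2(q,d)$ equal*
$$2(d-1)\log q+(d-2)\log\log q+O(1).$$
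*The bound on the $O(1)$ term depends only on $d$ and $\alpha$.*

*Proof.* The upper bound follows from Lemma 2. For the lower bound, fix $A>0$ and set
$$t^2:=2m\log q+(m-1)\log\log q-A,\qquad \delta:=1/(4d^2).$$
Define the events
$$E_I:=\big\{\|\eta_I\|>t,\ \ \eta_{ki_k}\ge(1-\delta)\|\eta_I\|/\sqrt d\ \text{ for all }k\big\},$$
and let $N$ be the number that occur. If $N>0$, then $T_0>t$.

The length and direction of $\eta_I$ are independent. The directional condition in $E_I$ has positive probability depending only on $d$. Thus, for large $q$, the common probability $p:=P(E_I)$ and the mean $\lambda:=\mathrm E[N]$ satisfy
$$p\ge C_d^{-1}t^{d-2}e^{-t^2/2},\qquad \lambda=\binom{q+m}mp\ge C_d^{-1}e^{A/2}.$$

Suppose distinct $I,I'\in\mathcal I$ agree in exactly $\ell$ positions. Their coordinate sums are equal, so $\ell\le d-2$. If $\ell=0$, the two events are independent.

If $\ell\ge1$, then $E_{I'}$ requires each of $d-\ell$ variables, independent of $E_I$, to be at least $(1-\delta)t/\sqrt d$. Hence
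$$P(E_I\cap E_{I'})\le p\exp\{-(d-\ell)(1-\delta)^2t^2/(2d)\}.$$
Given $I$, there are at most $2^d(q+1)^{d-\ell-1}$ such $I'$. Their total contribution is at most $C_{d,A}\,p\,q^{\beta}$, where
$$\beta=d-\ell-1-\frac{(d-\ell)(1-\delta)^2(d-1)}{d}\le-\frac\ell d+2\delta d\le-\frac1{2d}.$$
It follows that $\mathrm{Var}(N)\le(1+o(1))\lambda$. Chebyshev's inequality gives
$$P\{N=0\}\le C_de^{-A/2}+o(1). \tag{8}$$
Choose $A$ so that the first term is less than $1-\alpha$, and apply (7). ∎

## 5 Two refinements

### 5.1 The additive constant for two objectives

**Theorem 3** (two objectives). *For $d=2$, every instance satisfies, for all $t>0$,*
$$P\{T>t\}\le2\bar\Phi(t)+(2q+1)e^{-t^2/2}. \tag{9}$$
*Moreover, as $q\to\infty$,*
$$K^2(q,2)=2\log(2q+1)-2\log\log\frac1{1-\alpha}+o(1).$$

*Proof.* Put $N:=2q+1$. For a closed interval $F\subset\mathcal S$, let $\ell(F)$ be the length of the curve $\bar\psi(F)$ from the proof of Lemma 2. Rice's formula gives the familiar bound (cf. [15])
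$$P\{\max_F|X|>t\}\le2\bar\Phi(t)+\pi^{-1}\ell(F)e^{-t^2/2}.$$
The expected number of zeros of $X$ is $\ell(\mathcal S)/\pi$ [5]. These are zeros of a polynomial of degree at most $N$, so $\ell(\mathcal S)\le\pi N$. This proves (9).

Fix $\lambda>0$ and set $t^2:=2\log(N/\lambda)$. Divide the curve into $j>\lambda$ arcs of equal length. The event that $|X|\le t$ on an arc is closed, convex, and symmetric in $Z$. By (R4), for large $q$ and every instance,
$$P\{T\le t\}\ge(1-2\bar\Phi(t)-\lambda/j)^j.$$
Letting $q\to\infty$ and then $j\to\infty$, the right side tends to $e^{-\lambda}$. Thus $K(q,2)\le t$ for large $q$ whenever $e^{-\lambda}>1-\alpha$.

For the converse, take $\mathsf H_1=\mathrm{diag}(1,\ldots,q)$, $\mathsf H_2=\mathbb I_q$, $\mathsf V_1=0$, and $\mathsf V_2=(1,\ldots,1)^\intercal$. The entries of $\Delta u_s$ are $s_2\Delta/(is_1+s_2)$, for $1\le i\le q$, and $-\Delta$. The first $q$ span the binary forms of degree $q$ divisible by $s_2$, and $\Delta$ is not divisible by $s_2$. So these entries span all binary forms of degree $q$, and the entries of $\Delta^2\psi$ span all binary forms of degree $N$.

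Consequently, $Z\mapsto\Delta^2\langle Z,\psi\rangle$ maps $\Theta$ onto the polynomials of degree at most $N$ in $w:=s_1-1/2$. We can therefore choose a positive definite $\Omega$ for which
$$\Delta^2\langle Z,\psi\rangle=\sum_{i=0}^N\epsilon^{-\beta_i}\eta_iw^i,\qquad \beta_i:=\sum_{l=1}^i(N+1-l),$$
with $\eta_0,\ldots,\eta_N$ i.i.d. standard normal.

Fix $1\le j\le N$ and a real $y\ne0$, and evaluate at $w=y\epsilon^{N+1-j}$. The exponent of $\epsilon$ changes by $i-j$ from term $i-1$ to term $i$. It is therefore smallest exactly at $i=j-1$ and $i=j$. As $\epsilon\to0$, the value of $|X|$ at this point tends to $|\eta_{j-1}+y\eta_j|/\sqrt{1+y^2}$. Hence
$$\liminf_{\epsilon\to0}T^2\ge\max_{1\le j\le N}(\eta_{j-1}^2+\eta_j^2).$$

The events $E_j:=\{\eta_{j-1}^2+\eta_j^2>t^2\}$ are 1-dependent and have probability $\lambda/N$. Also,
$$P(E_j\cap E_{j+1})\le P\{\eta_j^2>t^2-\log t\}+P(E_j)\,P\{\eta_{j+1}^2>\log t\}=o(1/N).$$
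By the Chen–Stein bound [1, Theorem 1], the probability that no $E_j$ occurs differs from $e^{-\lambda}$ by at most $3\lambda^2/N+2NP(E_1\cap E_2)=o(1)$. By Fatou's lemma, $K(q,2)>t$ for large $q$ whenever $e^{-\lambda}<1-\alpha$. Let $\lambda$ approach $\log(1/(1-\alpha))$ from each side. ∎

### 5.2 The effect of conditioning

The matrices in (5) are badly conditioned relative to one another. We show that this is unavoidable. For $\kappa\ge1$, let $K_\gamma(q,d,\kappa)$ be the supremum of the critical value over Gaussian least squares instances satisfying $\mathsf M_k\preceq\kappa\mathsf M_l$ for all $k,l$.

**Theorem 4** (dimension and conditioning). *Fix $d$ and $\gamma$. For fixed $\kappa$, the value $K_\gamma(q,d,\kappa)$ is bounded in $q$. As $\min\{q,\log\kappa\}\to\infty$,*
$$K_\gamma^2(q,d,\kappa)=(2+o(1))(d-1)\log\min\{q,\log\kappa\}.$$

*Proof.* For the upper bound, cover the weight directions by the $d$ cubes $\{s\in[0,1]^d:s_j=1\}$. On one cube, fix $k\ne j$ and let $\omega:=s_k+1/\kappa$. Then $\omega\mathsf M_k\preceq\mathsf M(s)$.

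Write $u=u_s$, $\dot u=\partial u_s/\partial s_k$, and $\|v\|_s^2=v^\intercal\mathsf M(s)v$. The first $q$ entries of $\mathsf M(s)\dot u+\mathsf M_ku$ vanish, as does the last entry of $\dot u$. Therefore
$$\|\dot u\|_s^2=-\dot u^\intercal\mathsf M_ku\le\omega^{-1}\|\dot u\|_s\|u\|_s .$$
Differentiating $\Psi$ in (2) and using the Cauchy–Schwarz inequality,
$$\Big\|\frac{\partial\Psi}{\partial s_k}\Big\|\le\frac{u^\intercal\mathsf M_ku+2\|u\|_s\|\dot u\|_s}{\min_l\sqrt{\gamma_l}}\le\frac{3\|u\|_s^2}{\omega\min_l\sqrt{\gamma_l}},\qquad \|\Psi\|\ge\frac{\|u\|_s^2}{\sqrt d}.$$
Thus $\Psi/\|\Psi\|$ is $C_{d,\gamma}$-Lipschitz in the $m$ coordinates $\log(s_k+1/\kappa)$. Each coordinate ranges over an interval of length $\log(1+\kappa)$. By (R5),
$$P\{T>t\}\le C_{d,\gamma}\big(\log(1+\kappa)\big)^mt^{m-1}e^{-t^2/2}\qquad\text{for }t\ge1+\sqrt m.$$
Together with Lemma 2, this proves the first assertion and the upper bound.

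For the lower bound, we make the construction quantitative. Draw the vectors $a_{ki}$ independently from $N(0,\mathbb I_{q+1})$. They satisfy the linear independence requirement almost surely.

Each row of the inverse of a $p\times p$ standard Gaussian matrix has norm distributed as $1/|N(0,1)|$. So the norm of the inverse exceeds $x$ with probability at most $p^{3/2}/x$. Given the fitted vectors, $\rho_{I,k}$ is centered normal with variance $\|u^I\|^2\ge1$. Since $|\mathcal I|=O(q^m)$, a union bound shows that, for large $q$, some realization makes all of
$$\|a_{ki}\|,\qquad \|A_I^{-1}\|,\qquad |\rho_{I,k}|^{-1},\qquad \|(a_{k0},\ldots,a_{kq})^{-1}\|$$
at most $q^{d+2}$. Fix such a realization.

In Lemma 3, we then have $\Lambda\le q^C$ for all $I$ and all $y$ with $\min_ky_k\ge1/(2\sqrt d)$. Choose $\epsilon=q^{-4(C+2)}$. On the event $E_I$ from the proof of Theorem 2, taking $y=\eta_I/\|\eta_I\|$ gives
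$$T\ge t-q^{-2}\|G\|.$$
Since $\|G\|=O_p(q)$, (8) shows that this instance has squared critical value at least $(2-o(1))m\log q$. The eigenvalues of each $\mathsf M_k$ lie between $\epsilon^qq^{-C}$ and $q^C$. Hence the relative condition number is at most $\exp(C_1q\log q)$ for some $C_1=C_1(d,\gamma)\ge1$.

Given $q$ and $\kappa$, use this construction in dimension
$$q':=\min\{q,\ \lfloor\log\kappa/(C_1\log\log\kappa)\rfloor\},$$
so that the relative condition number is at most $\kappa$. Append $q-q'$ independent standard normal covariates to each source. Their fitted coefficients vanish, so the law of $X$ and the bound $\kappa$ are unaffected. Finally, $\log q'\sim\log\min\{q,\log\kappa\}$. ∎

## 6 Illustrative example

Take $d=2$ and $\alpha=0.05$. The table compares the limiting radius of $\mathcal Y_n^{\rm ell}$ with a multiplier $t$ that makes the right side of (9) at most $0.05$. The band $\mathcal Y_n(t)$ is then asymptotically valid for every instance, and computing $t$ requires no simulation.

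| $q$ | $db$ | radius of $\mathcal Y_n^{\rm ell}$ | multiplier from (9) | squared ratio |
|---|---|---|---|---|
| 2 | 12 | 4.59 | 3.06 | 2.2 |
| 10 | 132 | 12.64 | 3.48 | 13 |
| 100 | 10,302 | 102.7 | 4.08 | 630 |

The first row covers the numerical example in [11]. To first order, the last column is the factor by which the ellipsoidal region needs more data to reach the same width.

## 7 Concluding remarks

The squared radius of order $dq^2$ in [11] can be reduced to order $d\log(eq/d)$ for every instance, using a region that still consists of quadratic Pareto sets. No locally valid procedure improves on this order in the worst case, even in Gaussian least squares. For fixed $d$, the first two terms of the worst-case squared radius are sharp.

We have not determined the additive constant in Theorem 2 for $d\ge3$, or for the least squares class when $d=2$. It also remains open how large $n$ must be, relative to $q$ and $d$, for these limiting critical values to be accurate.

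## References

[1] R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 17(1):9–25, 1989.

[2] A. Barvinok. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, volume 1807 of *Lecture Notes in Mathematics*, pages 20–26. Springer, 2003.

[3] R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Annals of Statistics*, 41(2):802–837, 2013.

[4] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bulletin de la Société Mathématique de France*, 117(3):305–318, 1989.

[5] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bulletin of the American Mathematical Society*, 32(1):1–37, 1995.

[6] A. Fallah, M. I. Jordan, and A. Ulichney. The statistical fairness-accuracy frontier. arXiv:2508.17622, 2025.

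[7] S. R. Hunter and R. Pasupathy. Central limit theorems for constructing confidence regions in strictly convex multi-objective simulation optimization. In *Proceedings of the 2022 Winter Simulation Conference*, pages 3015–3026. IEEE, 2022.

[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[9] S. Kuriki and H. P. Wynn. Optimal experimental design that minimizes the width of simultaneous confidence bands. arXiv:1704.03995, 2017.

[10] Y. Liu and F. Molinari. Inference for an algorithmic fairness-accuracy frontier. arXiv:2402.08879, 2024.

[11] Z. Liu, S. R. Hunter, N. Kong, and R. Pasupathy. Uncertainty quantification for multiobjective stochastic convex quadratic programs. Preprint, Optimization Online, 2024.

[12] M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. *Proceedings of the American Mathematical Society*, 143(5):1875–1889, 2015.

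[13] J. L. Montiel Olea and M. Plagborg-Møller. Simultaneous confidence bands: theory, implementation, and an application to SVARs. *Journal of Applied Econometrics*, 34(1):1–17, 2019.

[14] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Applied Mathematics and Computation*, 24(2):101–113, 1987.

[15] D. Q. Naiman. Conservative confidence bands in curvilinear regression. *Annals of Statistics*, 14(3):896–906, 1986.

[16] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48(2):139–145, 2014.

[17] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1):28–76, 1994.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.

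[19] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[20] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
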